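# Provable Emergence of Localized Receptive Fields via the Input Trispectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully connected networks trained on translation-invariant, non-Gaussian data develop localized receptive fields, although neither the architecture nor the loss asks for them. Existing explanations rest on simulations, or on approximations that break down once the weights start to localize. We determine when localization occurs for a ReLU neuron trained to separate two classes of noisy one-dimensional images. The outcome is decided by the sign of one number: the trispectrum of the input at the most discriminative frequency. If it is negative, every local minimum has almost all of its mass on a number of pixels that does not grow with the dimension, and gradient flow converges to such a vector from almost every initialization. If it is positive, gradient flow from a random initialization never localizes. We also show that the previously proposed criterion, based on the kurtosis of a single pixel, fails in both directions.

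## 1 Introduction

A neuron in an early visual area responds to a small part of the visual field. Convolutional networks have this property by construction, and sparse coding obtains it from a sparsity objective (Olshausen & Field, 1996). Ingrosso & Goldt (2022) discovered that neither device is needed. They trained a fully connected network to distinguish two stationary random fields with different correlation lengths. On Gaussian fields the weights spread over the whole input. On non-Gaussian fields with the same covariances they concentrated on a few pixels.

Lufkin, Saxe & Grant (2024) reproduced the effect with a single ReLU neuron. From an approximation of its early dynamics they proposed a criterion: in high dimension, the neuron localizes if the pixels have sufficiently negative excess kurtosis, and does not if the excess kurtosis is sufficiently positive. To our knowledge, it has not been proved that training ends in a localized state for any of the data models in these works.

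The difficulty is that high-dimensional analyses of training usually rely on the preactivation being nearly Gaussian. This holds only while the weights are spread out. Moreover, the non-Gaussian part of the loss at initialization has size $1/d$ in dimension $d$, whereas the covariances exert a force of order one toward a plane wave.

Our aim is to decide this competition for the exact gradient flow, over all times. We show that the covariances select a frequency, and that the fourth cumulant of the input at that frequency determines whether the neuron localizes. Only its sign matters, so an arbitrarily weak departure from Gaussianity suffices in high dimension. We apply the result to Ising inputs at every temperature and to a range of the inputs of Ingrosso & Goldt, and we give counterexamples to the single-pixel criterion.

## 2 Related Work

### 2.1 Theories of Localization

Independent component analysis produces localized filters from natural images (Bell & Sejnowski, 1997). Its landscape is understood for whitened linear mixtures of independent sources (Delfosse & Loubaton, 1995). Our inputs are not whitened and need not be such mixtures.

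Harsh et al. (2020) explained localized weights in a restricted Boltzmann machine by a small-weight expansion. Ingrosso & Goldt (2022) traced their observation to the fourth cumulant tensor, using experiments and a reduced model. The importance of fourth-order statistics is therefore known.

The closest work is Lufkin, Saxe & Grant (2024), whose neuron and loss we use. They derive effective dynamics that hold before localization, under additional assumptions on the conditional laws of the input. They also show that elliptical inputs give sinusoidal steady states. We treat a general class of weakly dependent inputs and describe the end of training.

### 2.2 Training Dynamics beyond Gaussian Inputs

Gheissari & Jagannath (2025) prove that online SGD on mixtures of product measures stays delocalized, and follows its Gaussian limit, for linearly many steps. Bruna, Pillaud-Vivien & Zweig (2023) study recovery of a planted neuron from non-Gaussian inputs, where sparse weight vectors are the obstacle to a Gaussian comparison. Ricci, Merger & Goldt (2026) obtain sample complexities for learning Fourier features that are planted in higher cumulants. In our problem no location is planted, and a localized limit breaks the translation symmetry of the data.

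## 3 Localization

### 3.1 Problem Set Up and Notation

Pixels are indexed by the ring $\mathbb Z_d$, and $|j-l|$ denotes distance on the ring. We write $\|\cdot\|$ for the Euclidean norm. The label $y$ is uniform on $\{0,1\}$. Given $y$, the input is
$$x=Z^y+sG,$$
where $Z^y$ is a random image and $G\sim N(0,I_d)$ is independent pixel noise. The noise level $s>0$ is fixed and may be arbitrarily small. No constant below depends on $d$.

**Assumption 3.1.** The law of $Z^y$ is invariant under rotations of the ring and under $Z^y\mapsto -Z^y$, and $|Z^y_j|\le C$. If $F_1$ depends only on the pixels of $Z^y$ in an arc, and $F_2$ only on those at distance at least $r$ from that arc, then
$$|\mathrm{Cov}(F_1,F_2)|\le Ce^{-cr}\|F_1\|_\infty\|F_2\|_\infty .$$

Let $X$ be an input of class 1 and let $\Sigma_y$ be the covariance of class $y$. Put $\Sigma=\Sigma_1$ and $M=\Sigma_0+\Sigma_1$. By sign symmetry, the square loss $\mathbb E(y-\mathrm{ReLU}(w\cdot x))^2$ equals $(1+\Phi(w))/2$, where
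$$\Phi(w)=\tfrac12\langle w,Mw\rangle-N(w),\qquad N(w)=\mathbb E|w\cdot X| .$$
We study the gradient flow $\dot w=-\nabla\Phi(w)$. A *random initialization* is $w(0)\sim N(0,a^2I_d/d)$ for a fixed $a>0$.

The matrices $\Sigma_y$ are circulant, so their eigenvalues are indexed by frequencies $k\in(2\pi/d)\mathbb Z$.

**Assumption 3.2.** The eigenvalues of $\Sigma_y$ are $S_y(k)+O(1/d)$, where $S_y$ is even, $2\pi$-periodic and $C^2$. On $[0,\pi]$ the ratio $S_1/S_0$ has a unique maximizer $k_*$. Its second derivative there is negative, and $k_*\ne\pi/2$. For fixed integers $j,l,m$, the joint cumulant of $X_0,X_j,X_l,X_m$ has a limit $\kappa_\infty(j,l,m)$ as $d\to\infty$.

The deciding quantity is
$$T=\sum_{j,l,m\in\mathbb Z}\kappa_\infty(j,l,m)\cos\big(k_*(j-l-m)\big).$$
This is the trispectrum of $X$ at $(k_*,k_*,-k_*,-k_*)$. The sum converges absolutely by Assumption 3.1. When $k_*=0$, it is the limit of $d^{-1}$ times the fourth cumulant of $\sum_jX_j$.

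### 3.2 Main Results

Assumptions 3.1 and 3.2 are in force throughout this section. The proofs are in Appendix A.

**Definition 3.3.** A vector $w\neq0$ is **$(\delta,n)$-localized** if some $n$ of its coordinates carry at least a fraction $1-\delta$ of $\|w\|^2$.

Earlier work measures localization by the inverse participation ratio $\mathrm{IPR}(w)=\|w\|_4^4/\|w\|^4$. This is about $3/d$ at a random initialization, and at least $(1-\delta)^2/n$ for a $(\delta,n)$-localized vector.

**Definition 3.4.** A point $w\ne0$ is **nearly stable** if $\|\nabla\Phi(w)\|\le d^{-2}$ and $\nabla^2\Phi(w)\succeq-d^{-2}I$.

Every local minimum is nearly stable. Our first result concerns the landscape.

**Theorem 3.5.** *Suppose $T<0$. For every $\delta>0$ there is an integer $n(\delta)$, independent of $d$, such that every nearly stable point is $(\delta,n(\delta))$-localized.*

This has the following consequence for training.

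**Theorem 3.6.** *Suppose $T<0$. For Lebesgue-almost every $w(0)$, gradient flow converges to a point that is $(\delta,n(\delta))$-localized for every $\delta>0$. From a random initialization, perturbed gradient descent (Jin et al., 2017) returns a point with this property in $\mathrm{poly}(d)$ steps, with probability $1-o(1)$.*

For the opposite sign the weights remain spread out at all times.

**Theorem 3.7.** *Suppose $T>0$. For gradient flow from a random initialization,*
$$\sup_{t\ge0}\mathrm{IPR}(w(t))\to0$$
*in probability as $d\to\infty$.*

### 3.3 Discussion

Whenever $T\neq0$, Theorems 3.6 and 3.7 show that the neuron localizes if and only if $T<0$. The size of $|T|$ affects $n(\delta)$, but not which of the two outcomes occurs. The higher cumulants of class 0 play no role.

Theorem 3.5 is stronger than a lower bound on the IPR. It also excludes a peak that sits on a diffuse background of non-negligible mass. Since the law of the limit is rotation invariant, independently initialized neurons place their receptive fields uniformly around the ring.

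The theorem bounds the number of active pixels. We do not prove that they form a single interval.

### 3.4 Meeting Assumptions

Translation invariance, sign symmetry and weak dependence are the three properties that Lufkin, Saxe & Grant require of their stimuli. We add boundedness and pixel noise. Assumption 3.2 is a nondegeneracy condition on the spectra. The frequency $\pi/2$ is excluded because there $4k_*=2\pi$, and a second value of the trispectrum enters.

Some smoothing is necessary for Theorem 3.5. If $s=0$, the pixels are $\pm1$ and $d$ is odd, then $N$ is linear near the all-ones vector. A multiple of that vector is then a local minimum, whatever the sign of $T$.

## 4 Examples

### 4.1 Ising Inputs and Nonlinear Gaussian Processes

In the *Ising model*, $Z^y\in\{\pm1\}^d$ has law proportional to $\exp(J_y\sum_jz_jz_{j+1})$. In the *nonlinear Gaussian process* of Ingrosso & Goldt, $Z^y_j=\mathrm{erf}(gU_j^y)/c_g$. Here $U^y$ is a centered Gaussian field whose covariance is the periodization of $e^{-j^2/\xi_y^2}$, the parameter $g>0$ is the gain, and $c_g$ makes the limiting variance one.

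**Proposition 4.1.** *Fix $s>0$. Both assumptions hold, with $k_*=0$ and $T<0$, in each of the following cases:*

1. *the Ising model with any $0\le J_0<J_1$, where $T=e^{2J_1}-3e^{6J_1}$;*
2. *the nonlinear Gaussian process with any $0<\xi_0<\xi_1$ and all sufficiently small $g>0$;*
3. *the nonlinear Gaussian process with any $g>0$, sufficiently small $\xi_1$, and $\xi_0$ sufficiently small given $\xi_1$.*

The second case is unexpected, since simulations at small gain show delocalized weights. In our setting such behavior can only be an effect of finite dimension or finite training time. We have not determined the sign of $T$ for all triples $(g,\xi_0,\xi_1)$.

### 4.2 The Kurtosis of a Pixel

Excess kurtosis is always at least $-2$. The next result shows that no thresholds make the single-pixel criterion valid on the whole class of inputs.

**Proposition 4.2.** *There are models satisfying both assumptions in which:*

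1. *the pixels of both classes have excess kurtosis arbitrarily close to $-2$, but $T>0$, so the neuron does not localize;*
2. *the pixels of both classes have arbitrarily large excess kurtosis, but $T<0$, so the neuron localizes.*

## 5 Proof Ideas

### 5.1 Theorems 3.5 and 3.6

Suppose a stable point $w$ has noticeable mass far from its large coordinates. The variable $w\cdot X$ may be far from Gaussian. Even so, the derivatives of $\Phi$ in directions supported on the diffuse part have a cumulant expansion. We obtain it by the method of Stein (1972) and Tikhomirov (1980). The large coordinates enter only through two scalars, $\alpha$ and $\beta$.

We then test stability in three directions. Rescaling the diffuse part shows that $\beta>0$. Adding a wave packet shows that the diffuse part oscillates at frequency $k_*$, so its fourth cumulant has the sign of $T$. Multiplying it by a slowly winding phase shows that this cumulant is essentially nonnegative. When $T<0$, these facts force $w$ to decay away from its large coordinates.

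The last test is a form of modulational instability (Benjamin & Feir, 1967). Testing stability against cutoff multiples of a solution is standard for semilinear elliptic equations (Farina, 2007). Phases that wind in proportion to accumulated mass appear in Harriman (1981).

### 5.2 Theorem 3.7

For any fixed time, the flow stays close to the flow for Gaussian inputs. That flow approaches the best Gaussian loss while remaining delocalized. When $T>0$, every path from there to a localized vector must first increase the loss, which gradient flow cannot do.

## 6 Conclusion

We have shown that localization of a ReLU neuron is governed by the sign of the trispectrum at the frequency selected by the covariances. This proves the phenomenon in the single-neuron model and corrects the criterion proposed for it. Networks with several interacting neurons, two-dimensional images and the boundary case $T=0$ remain open.

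## Appendix A. Proofs of Main Results

The constants $c,C>0$ may change from line to line. We may assume that $d$ is large, since every nonzero vector is $(\delta,d)$-localized. Write $Z=Z^1$. Let $\kappa[v_1,v_2,v_3,v_4]$ be the joint cumulant of the four variables $v_i\cdot X$, extended multilinearly to complex vectors. Denote its entries by $\kappa_{j_1j_2j_3j_4}$ and put $K(v)=\kappa[v,v,v,v]$. We begin with four basic facts.

**Decay of cumulants.** Take $p$ sites of diameter $\ell$. Cutting the ring in the two longest gaps splits them into two groups at distance at least $\ell/p$. Moments factor across the groups up to an error $C_pe^{-c\ell/p}$, so the joint cumulant is at most $C_pe^{-c\ell/p}$.

It follows that the entries of $\Sigma$ and $M$ decay exponentially away from the diagonal, that $s^2I\preceq\Sigma\preceq M\preceq CI$, and that $\mathbb E|h\cdot Z|^p\le C_p\|h\|^p$. Hölder's inequality also gives
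$$\sum_{j_1,\dots,j_4}e^{c\,\mathrm{diam}(j_1,\dots,j_4)}\,|\kappa_{j_1j_2j_3j_4}|\prod_{i=1}^4|(v_i)_{j_i}|\le C\prod_{i=1}^4\|v_i\|_4. \tag{1}$$

**An invariant annulus.** The function $N$ is a norm, with $s\sqrt{2/\pi}\,\|w\|\le N(w)\le C\|w\|$. Also $w\cdot\nabla\Phi(w)=\langle w,Mw\rangle-N(w)$. Hence, for small $c_0$ and large $C_0$, the radial derivative of $\Phi$ is at most $-c$ when $0<\|w\|\le2c_0$ and at least $c$ when $\|w\|\ge C_0$.

The annulus $\mathcal A=\{c_0\le\|w\|\le C_0\}$ is therefore forward invariant and contains all nearly stable points. We choose it so that it contains a random initialization with probability $1-o(1)$.

**The selected frequency.** Define
$$(Dv)_j=\begin{cases}v_{j+1}-e^{ik_*}v_j,&k_*\in\{0,\pi\},\\ v_{j+1}+v_{j-1}-2\cos(k_*)v_j,&\text{otherwise,}\end{cases}\qquad \alpha_*=1+\frac{S_0(k_*)}{S_1(k_*)}.$$
The function $S_0+S_1-\alpha_*S_1$ is nonnegative. It vanishes only at $\pm k_*$, and does so to exactly second order. The squared modulus of the symbol of $D$ has the same properties. Thus
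$$c\|Dv\|^2-\tfrac Cd\|v\|^2\le\langle v,(M-\alpha_*\Sigma)v\rangle\le C\|Dv\|^2+\tfrac Cd\|v\|^2. \tag{2}$$

**A Fourier representation.** Let $\varphi(u)=\mathbb Ee^{iu\cdot X}=e^{-s^2\|u\|^2/2}\,\mathbb Ee^{iu\cdot Z}$, which is real. By the moment bound above, each derivative of $\varphi$ has operator norm at most $Ce^{-c\|u\|^2}$. From $|z|=\frac1\pi\int_{\mathbb R}(1-\cos\tau z)\tau^{-2}d\tau$ we get
$$N(w)=\frac1\pi\int\frac{1-\varphi(\tau w)}{\tau^2}d\tau,\quad \nabla N(w)=-\frac1\pi\int\frac{\nabla\varphi(\tau w)}{\tau}d\tau,\quad\nabla^2N(w)=-\frac1\pi\int\nabla^2\varphi(\tau w)\,d\tau. \tag{3}$$
For $w\in\mathcal A$ define
$$\alpha=\frac1\pi\int\varphi(\tau w)\,d\tau,\qquad\beta=\frac1\pi\int\tau^2\varphi(\tau w)\,d\tau,\qquad A=M-\alpha\Sigma .$$
Both scalars are $O(1)$.

The theorems rest on three lemmas, which we prove in Section A.4. The first evaluates $K$ on vectors that oscillate at frequency $k_*$.

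**Lemma A.1.** *If $T\neq0$, then for all real $v$,*
$$\big|K(v)-T\|v\|_4^4\big|\le\tfrac12|T|\,\|v\|_4^4+C\|Dv\|_4^4 .$$

The second expands $\Phi$ in directions supported where $w$ is small. It places no restriction on the other coordinates of $w$.

**Lemma A.2.** *Let $w\in\mathcal A$, let $h$ be real with $\|h\|\le C$, and let $R\geq1$. Suppose the set $J$ contains all sites within distance $R$ of the support of $h$. Put $\mu=R^{-2}+\|h\|_4^4+\sum_{j\in J}w_j^4$. Then $\kappa[h,w,w,w]$ and $\kappa[h,h,w,w]$ are $O(\mu)$, and*
$$\nabla\Phi(w)\cdot h=\langle h,Aw\rangle+\tfrac\beta6\kappa[h,w,w,w]+O(\mu^{1.1}), \tag{4}$$
$$\langle h,\nabla^2\Phi(w)h\rangle=\langle h,Ah\rangle+\beta\langle h,\Sigma w\rangle^2+\tfrac\beta2\kappa[h,h,w,w]+O\big(\mu|\langle h,\Sigma w\rangle|+\mu^{1.1}\big). \tag{5}$$

The third compares $\Phi$ with the loss for Gaussian inputs,
$$\Phi_G(w)=\tfrac12\langle w,Mw\rangle-\sqrt{2/\pi}\,\sigma,\qquad\sigma=\langle w,\Sigma w\rangle^{1/2}.$$

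**Lemma A.3.** *For $w\in\mathcal A$ and $m=\|w\|_4^4$,*
$$\Phi(w)=\Phi_G(w)+\sqrt{2/\pi}\,\frac{K(w)}{24\sigma^3}+O(m^{1.1}),\qquad\|\nabla\Phi(w)-\nabla\Phi_G(w)\|\le C\|w\|_\infty .$$

### A.1 Proof of Theorem 3.5

Let $T<0$ and let $w$ be nearly stable. For a nonempty set $B$ of sites and an integer $R\ge1$, put
$$J(R)=\{j:\mathrm{dist}(j,B)\ge R\},\qquad \rho(R)=\sum_{j\in J(R)}w_j^2,\qquad m(R)=\sum_{j\in J(R)}w_j^4 .$$
The main step is the following decay estimate. Its constant does not depend on $B$ or $R$.

**Lemma A.4.** *If $\rho(4R)\ge\delta$, then $m(4R)\le C_\delta\big(m(R)^{1.1}+R^{-2}\big)$.*

*Proof of Theorem 3.5.* Choose $\varepsilon>0$ so that $C_\delta(\varepsilon^2C_0^2)^{0.1}\le1/32$. Let $B=\{0\}\cup\{j:|w_j|>\varepsilon\}$. Then $|B|\le1+C_0^2/\varepsilon^2$ and $m(1)\le\varepsilon^2C_0^2$.

Let $i_*$ be the least $i\geq0$ with $\rho(4^i)<\delta$. It exists because $J(R)$ is empty for $R>d$. For $i+1<i_*$, Lemma A.4 gives
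$$m(4^{i+1})\le\tfrac1{32}m(4^i)+C_\delta16^{-i}.$$
By induction, $m(4^i)\le C'_\delta16^{-i}$ for all $i<i_*$.

The shell $J(4^i)\setminus J(4^{i+1})$ has at most $8|B|4^i$ sites. For $i<i_*$, Cauchy–Schwarz bounds the sum of $w_j^2$ over this shell by $(8|B|C_\delta')^{1/2}2^{-i}$. Therefore, for every $i_0$,
$$\rho(4^{i_0})\le\delta+2(8|B|C'_\delta)^{1/2}\,2^{-i_0}.$$
For some $i_0$ depending only on $\delta$, the right side is at most $2\delta$. The complement of $J(4^{i_0})$ has at most $2|B|4^{i_0}$ sites. Since $\|w\|\ge c_0$, rescaling $\delta$ completes the proof. ∎

*Proof of Lemma A.4.* In this proof constants may depend on $\delta$. Put $\mu=m(R)+R^{-2}$. We may assume that $\mu$ is small, since otherwise the claim holds with a large constant. As $J(4R)$ is nonempty, $d\ge8R$. In particular the tolerance $d^{-2}$ in Definition 3.4 is at most $R^{-2}$.

Let $\zeta_j$ be $0$ when $\mathrm{dist}(j,B)\le2R$, be $1$ when $\mathrm{dist}(j,B)\ge4R$, and be linear in the distance in between. Products of vectors are taken coordinatewise. Put $v=\zeta w$. Every test vector below is supported in $J(2R)$, so Lemma A.2 applies with $J=J(R)$.

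For a real symmetric matrix $Q$ and a complex vector $\chi$, we have the identity
$$\sum_{j,l}Q_{jl}\chi_j\bar\chi_lw_jw_l=\langle|\chi|^2w,Qw\rangle-\frac12\sum_{j,l}Q_{jl}|\chi_j-\chi_l|^2w_jw_l, \tag{6}$$
known as the IMS localization formula. For $Q\in\{M,\Sigma,A\}$ and $\chi\in\{\zeta,\zeta^2\}$, the last sum is $O(R^{-2})$. Combining (6) with (4) for $h=\zeta^2w$ and $h=\zeta^4w$ gives
$$\langle v,Av\rangle=O(\mu),\qquad\langle\zeta^2w,A\zeta^2w\rangle=O(\mu). \tag{7}$$
Since $\|v\|^2\ge\delta$, (6) also gives
$$\langle\zeta^2w,Mw\rangle\ge s^2\delta/2,\qquad\langle\zeta^2w,\Sigma w\rangle\ge s^2\delta/2. \tag{8}$$

*Step 1: $\beta\geq c$.* The matrix $H=\nabla^2\Phi(w)+d^{-2}I$ is positive semidefinite. Since $N$ is homogeneous of degree one, $\nabla^2N(w)w=0$, and so $Hw=Mw+d^{-2}w$. Take $h=\zeta^2w$. By Cauchy–Schwarz and (8),
$$\langle h,Hh\rangle\ge\frac{\langle h,Hw\rangle^2}{\langle w,Hw\rangle}\ge c .$$
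By (5) and (7), $\langle h,Hh\rangle=\beta\langle h,\Sigma w\rangle^2+O(\mu)$. As $|\langle h,\Sigma w\rangle|\le C$, it follows that $\beta\ge c$.

*Step 2: an upper bound on $K(v)$.* The set $J(2R)$ contains an arc of $4R$ sites. On each half of this arc, place a tent function multiplied by $\cos(k_*j)$ or $\sin(k_*j)$, whichever gives the larger norm. Here $j$ is an integer coordinate along the arc.

The two vectors have disjoint supports, and some unit vector $h$ in their span satisfies $\langle h,\Sigma w\rangle=0$. The operator $D$ annihilates both sinusoids, so $\|Dh\|\le C/R$. Also $\|h\|_4^4\le C/R$. Near stability, (5) and (2) give
$$-C(\mu+R^{-1})\le\langle h,Ah\rangle\le CR^{-1}-(\alpha-\alpha_*)\langle h,\Sigma h\rangle .$$
Hence $\alpha-\alpha_*\le C(\mu+R^{-1})$. Using (2) again, together with (7),
$$c\|Dv\|^2\le\langle v,Av\rangle+(\alpha-\alpha_*)\langle v,\Sigma v\rangle+C/d\le C(\mu+R^{-1}).$$
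Now $\|Dv\|_4\le\|Dv\|$ and $\|v\|_4^4\ge m(4R)$. Since $T<0$, Lemma A.1 yields
$$K(v)\le-\tfrac12|T|\,m(4R)+C(\mu^2+R^{-2}). \tag{9}$$

*Step 3: a lower bound on $K(v)$.* Put $q_j=\zeta_j^2w_j(\Sigma w)_j$ and $\bar q=\sum_jq_j$. By (8), $\bar q\ge c$. On the support of $\zeta$, the coordinates of $w$ outside $J(R)$ contribute $O(e^{-cR})$ to $\Sigma w$. Hölder's inequality therefore gives $\sum_jq_j^2\le C\mu$. Define
$$\theta_j=\frac{2\pi}{\bar q}(q_1+\dots+q_j),\qquad\chi_j=\zeta_j^2e^{i\theta_j}.$$
Since $\theta_0=0$ and $\theta_d=2\pi$, the vector $e^{i\theta}$ is well defined on the ring. Its increments sum to zero and satisfy
$$e^{i\theta_j}-e^{i\theta_{j-1}}=\frac{2\pi i}{\bar q}q_je^{i\theta_j}+O(q_j^2).$$
Consequently
$$\sum_j\chi_jw_j(\Sigma w)_j=\sum_jq_je^{i\theta_j}=O(\mu). \tag{10}$$

Next we bound the last sum in (6) for this $\chi$ and $Q=A$. We have
$$|\chi_j-\chi_{j+n}|\le C|n|/R+\min(\zeta_j,\zeta_{j+n})\,|e^{i\theta_j}-e^{i\theta_{j+n}}|,\qquad\sum_j|e^{i\theta_j}-e^{i\theta_{j+n}}|^2\le Cn^2\mu .$$
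Wherever the minimum is nonzero, both sites lie in $J(R)$, so $|w_jw_{j+n}|\le\mu^{1/2}$. The sum is thus $O(R^{-2}+\mu^{3/2})$. Applying (4) to $h=|\chi|^2w=\zeta^4w$, we obtain
$$\sum_{j,l}A_{jl}\chi_j\bar\chi_lw_jw_l=-\tfrac\beta6\kappa[\zeta^4w,w,w,w]+O(\mu^{1.1}+R^{-2}). \tag{11}$$

We also claim that
$$\kappa[\zeta^4w,w,w,w]=K(v)+O(\mu^{3/2}),\qquad\kappa[\chi w,\bar\chi w,w,w]=K(v)+O(\mu^{3/2}). \tag{12}$$
These three forms are sums of $\kappa_{j_1j_2j_3j_4}w_{j_1}w_{j_2}w_{j_3}w_{j_4}$ with the weights $\zeta_{j_1}^4$, $\chi_{j_1}\bar\chi_{j_2}$ and $\prod_i\zeta_{j_i}$. The increments of $\zeta$ and $e^{i\theta}$ are $O(\mu^{1/2})$. So on a quadruple of diameter $\ell$ the weights differ by $O(\ell\mu^{1/2})$.

All three weights vanish unless $j_1\in J(2R)$. In that case the quadruple lies in $J(R)$ whenever $\ell\le R$. By (1), the differences are at most $C\mu^{1/2}m(R)+Ce^{-cR}$, which proves (12).

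Finally, apply (5) to the real and imaginary parts of $\chi w$ and add the results. Near stability and (10)–(12) give
$$0\le\Big(-\frac\beta6+\frac\beta2\Big)K(v)+C(\mu^{1.1}+R^{-2}).$$
By Step 1, $K(v)\ge-C(\mu^{1.1}+R^{-2})$. Comparing this with (9) proves the lemma. ∎

### A.2 Proof of Theorem 3.6

Let $\Psi(z)=\mathbb E|z+G_1|$, which extends to an entire function. Then
$$N(w)=s\|w\|\,\mathbb E\,\Psi\big(w\cdot Z/(s\|w\|)\big).$$
Since $Z$ is bounded, $\Phi$ is real analytic on $\mathbb R^d\setminus\{0\}$. Every trajectory stays in a compact annulus, so it converges to a critical point by Fact B.1.

At a critical point, the time-one map of the flow has derivative $\exp(-\nabla^2\Phi)$. By Fact B.2, the Hessian at the limit is positive semidefinite for almost every $w(0)$. Theorem 3.5 then applies.

For the second claim, multiply $N$ by a smooth radial cutoff that is $0$ for $\|w\|\le c_0/2$ and $1$ for $\|w\|\ge c_0$. By (3), the modified loss has bounded second and third derivatives. Apply Fact B.3 to it with $\epsilon=d^{-5}$.

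When $c_0\le\|w\|\le2c_0$, no perturbation is made and a gradient step increases $\|w\|$. When $\|w\|\ge2c_0$, an iteration with a small constant step size moves $w$ by at most $\|w\|/2$. The iterates therefore never enter the region where the loss was modified. The output is a nearly stable point of $\Phi$, and Theorem 3.5 applies again. ∎

### A.3 Proof of Theorem 3.7

Let $T>0$ and put
$$\Phi_*=\min_{z>0}\big(\tfrac12\alpha_*z^2-\sqrt{2/\pi}\,z\big)=-\frac1{\pi\alpha_*}.$$

*Step 1: a barrier.* Let $w\in\mathcal A$ and $m=\|w\|_4^4$. By (2), $\Phi_G(w)\ge\Phi_*+c\|Dw\|^2-C/d$. By Lemma A.1,
$$K(w)\ge\tfrac12Tm-C\|Dw\|_4^4\ge\tfrac12Tm-Cm^{1/2}\|Dw\|^2 .$$
Lemma A.3 now gives a constant $m_0>0$ such that
$$\Phi(w)\ge\Phi_*+cm-C/d\qquad\text{whenever }m\le m_0. \tag{13}$$

*Step 2: the Gaussian flow.* Let $\bar w$ be the gradient flow of $\Phi_G$ started at $w(0)$. It stays in $\mathcal A$ for the same reason as $w$ does. Put $\bar\alpha(t)=\sqrt{2/\pi}\,\langle\bar w,\Sigma\bar w\rangle^{-1/2}$. Then $\nabla\Phi_G(\bar w)=(M-\bar\alpha\Sigma)\bar w$. Circulant matrices commute, so
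$$\bar w(t)=\exp\Big(-tM+\Big(\int_0^t\bar\alpha\Big)\Sigma\Big)w(0). \tag{14}$$
The rows of $M$ and $\Sigma$ have bounded $\ell^1$ norm. Hence $\|\bar w(t)\|_\infty\le e^{Ct}\|w(0)\|_\infty$, which tends to zero in probability on bounded time intervals.

Fix a small $\delta>0$. We claim that there is a time $t_1$, independent of $d$, such that $\Phi_G(\bar w(t_1))\le\Phi_*+\delta$ with probability $1-o(1)$. If this inequality fails at $t_1$, it fails on all of $[0,t_1]$. The identity
$$\Phi_G(\bar w)=\tfrac12\bar w\cdot\nabla\Phi_G(\bar w)-\frac1{\pi\bar\alpha}$$
then shows that $\bar\alpha\ge\alpha_*+c\delta$ whenever $\|\nabla\Phi_G(\bar w)\|\le\delta/C_0$. Since $\int\|\nabla\Phi_G(\bar w)\|^2dt\le C$, the remaining times have total length at most $C/\delta^2$. Thus
$$\int_0^{t_1}\bar\alpha\ge(\alpha_*+c\delta)(t_1-C/\delta^2).$$

There is a band of frequencies around $\pm k_*$, of width depending only on $\delta$, on which the eigenvalues of $(\alpha_*+c\delta)\Sigma-M$ are at least $c'\delta$. With probability $1-o(1)$, this band carries a fixed positive fraction of $\|w(0)\|^2$. By (14), $\|\bar w(t_1)\|\ge c_\delta e^{c'\delta t_1}$. For large $t_1$ this contradicts $\bar w(t_1)\in\mathcal A$, which proves the claim.

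*Step 3: comparison.* The map $\nabla\Phi_G$ is Lipschitz on $\mathcal A$. By Lemma A.3,
$$\|\dot w-\dot{\bar w}\|\le C\|w-\bar w\|+C\|w\|_\infty\le C\|w-\bar w\|+C\|\bar w\|_\infty .$$
Grönwall's inequality gives $\sup_{t\le t_1}\|w-\bar w\|\to0$ in probability. So with probability $1-o(1)$, we have $\|w(t)\|_4^4=o(1)$ on $[0,t_1]$ and $\Phi(w(t_1))\le\Phi_*+2\delta$.

The loss does not increase along the flow. For small $\delta$, (13) and continuity therefore prevent $\|w(t)\|_4^4$ from reaching $m_0$ after time $t_1$. Then (13) gives $\|w(t)\|_4^4\le C\delta$ for all $t\ge t_1$. Since $\|w(t)\|\ge c_0$ and $\delta$ is arbitrary, the theorem follows. ∎

### A.4 Proofs of Lemmas A.1, A.2 and A.3

*Proof of Lemma A.1.* Write $k=k_*$ and $E=\|Dv\|_4\|v\|_4^3$. By Young's inequality, it suffices to show that
$$K(v)=(T+o(1))\|v\|_4^4+O(E),$$
uniformly in $v$. By stationarity,
$$K(v)=\sum_{n_1,n_2,n_3}\kappa_{0n_1n_2n_3}\sum_jv_jv_{j+n_1}v_{j+n_2}v_{j+n_3},$$
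where the offsets range over $(-d/2,d/2]$.

If $k\in\{0,\pi\}$, then $\|v_{\cdot+n}-e^{ikn}v\|_4\le|n|\|Dv\|_4$. The claim follows from Hölder's inequality, the exponential decay of $\kappa$, and dominated convergence.

Otherwise, put $V_j=(v_{j+1}-e^{-ik}v_j)/(2i\sin k)$. Then $v=V+\bar V$ and $V_{j+1}-e^{ik}V_j=(Dv)_{j+1}/(2i\sin k)$. At a total cost of $O(E)$, we may thus replace each $v_{j+n}$ by $e^{ikn}V_j+e^{-ikn}\bar V_j$. Expanding the product gives sixteen terms. Each is a bounded coefficient times one of the sums $\Gamma_p=\sum_jV_j^p\bar V_j^{4-p}$.

Shifting $j$ by one shows that $\Gamma_p=e^{ik(2p-4)}\Gamma_p+O(E)$. Since $e^{2ik}\ne1$ and $e^{4ik}\ne1$, we get $\Gamma_p=O(E)$ for $p\ne2$. The six coefficients with $p=2$ all converge to $T$, because cumulants are symmetric and shift invariant. So $K(v)=6(T+o(1))\Gamma_2+O(E)$. The same expansion gives $\|v\|_4^4=6\Gamma_2+O(E)$, and the claim follows. ∎

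The other two lemmas follow from a bound on the remainder
$$\mathcal E(u)=\nabla\varphi(u)-\varphi(u)\big(-\Sigma u+\tfrac16\kappa[\cdot,u,u,u]\big).$$

**Lemma A.5.** *For $u\in\mathbb R^d$, a site $j$ and an integer $r\ge1$, let*
$$b=\sum_{|l-j|\le4r}|u_l|,\qquad b'=\sum_{|l-j|>r}e^{-c|l-j|}|u_l|.$$
*Then $|\mathcal E_j(u)|\le Ce^{-s^2\|u\|^2/2}\big(b^4+(1+\|u\|^2)b'\big)$.*

*Proof.* The remainder for $X$ is $e^{-s^2\|u\|^2/2}$ times the corresponding remainder for $Z$, so we work with $Z$. Put $W_0=0$ and $W_n=\sum_{|l-j|\le nr}u_lZ_l$ for $1\le n\le4$.

By the decay of cumulants, replacing $u\cdot Z$ by $W_4$ in the covariance and cumulant terms costs $O((1+\|u\|^2)b')$. It remains to show that
$$\mathbb E[Z_je^{iu\cdot Z}]=\mathbb E[e^{iu\cdot Z}]\Big(i\,\mathrm{Cov}(Z_j,W_4)-\tfrac i6\,\mathrm{cum}(Z_j,W_4,W_4,W_4)\Big)+O(b^4+b'). \tag{15}$$
This is trivial unless $b$ is below a small constant, which we now assume.

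Define $Y_0=Z_j$ and
$$Y_{n+1}=Y_n\big(e^{i(W_{n+1}-W_n)}-1\big)+(\mathbb EY_n)\big(1-e^{iW_{n+1}}\big).$$
Then $|Y_n|\le Cb^n$, and $Y_n$ depends only on sites within distance $nr$ of $j$. Let $W$ be either $u\cdot Z$ or $W_4$. For $0\le n\le3$ we have the exact identity
$$\mathbb E[Y_ne^{i(W-W_n)}]=\mathbb EY_n\,\mathbb Ee^{iW}+\mathbb E[Y_{n+1}e^{i(W-W_{n+1})}]+\mathrm{Cov}\big(Y_n,e^{i(W-W_{n+1})}\big),$$
where the covariance is taken without complex conjugation.

To bound the covariance, telescope $e^{i(W-W_{n+1})}-1$ by adding sites in order of decreasing distance from $j$. The term for site $l$ is bounded by $C|u_l|$. It depends only on sites at distance at least $|l-j|-nr\ge|l-j|/4$ from the arc that determines $Y_n$. By Assumption 3.1, the covariance is $O(b')$.

Summing over $n$ gives
$$\mathbb E[Z_je^{iW}]=\gamma\,\mathbb Ee^{iW}+O(b^4+b'),\qquad\gamma=\sum_{n=0}^3\mathbb EY_n,$$
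with the same $\gamma$ for both choices of $W$. For $W=W_4$ we have $|\mathbb Ee^{iW_4}|\ge1/2$, so
$$\gamma=\mathbb E[Z_je^{iW_4}]/\mathbb Ee^{iW_4}+O(b^4+b').$$
The function $z\mapsto\mathbb E[Z_je^{zW_4}]/\mathbb Ee^{zW_4}$ is analytic and bounded for $|z|\le c/b$. Its derivatives at zero are the joint cumulants of $Z_j$ with copies of $W_4$, and cumulants of odd order vanish by sign symmetry. Taylor expansion at $z=i$ identifies $\gamma$ with the bracket in (15), up to $O(b^4+b')$. Taking $W=u\cdot Z$ proves (15). ∎

*Proof of Lemma A.2.* The bounds on the two cumulants follow from (1), because quadruples that leave $J$ have diameter greater than $R$. All terms in (4) and (5) are $O(1)$, so we may assume that $\mu$ is small.

Take $r=\lceil C_1\log(1/\mu)\rceil$ with $C_1$ large. Then $4r\le\mu^{-1/2}\le R$. For $\tau\in\mathbb R$ and $|t|\le1$, put
$$u=\tau w+th,\qquad\psi(t)=\varphi(u),\qquad P(t)=-\langle h,\Sigma u\rangle+\tfrac16\kappa[h,u,u,u],\qquad f(t)=h\cdot\mathcal E(u).$$
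By definition, $\psi'=\psi P+f$. Multiply the bound of Lemma A.5 by $|h_j|$ and sum over $j$. Since $\|h\|_\infty\le\mu^{1/4}$ and $\sum_{l\in J}u_l^4\le C(\tau^4+t^4)\mu$, we get
$$|f(t)|\le C(|\tau|+|t|)e^{-c\tau^2}\big(r^4\mu^{5/4}+e^{-cr}\big)\le C(|\tau|+|t|)e^{-c\tau^2}\mu^{9/8}. \tag{16}$$
Inserting $\psi'(0)=\psi(0)P(0)+f(0)$ into (3) gives (4).

The formula $f=\psi'-\psi P$ shows that each derivative of $f$ is $O(e^{-c\tau^2})$ on $[-1,1]$. Fact B.4 with $p=45$ and (16) give $|f'(0)|\le Ce^{-c\tau^2}\mu^{1.1}$. Hence
$$\psi''(0)=\psi(0)\big(P(0)^2+P'(0)\big)+O(e^{-c\tau^2}\mu^{1.1}),$$
where
$$P(0)=-\tau\langle h,\Sigma w\rangle+O(|\tau|^3\mu),\qquad P'(0)=-\langle h,\Sigma h\rangle+\tfrac{\tau^2}2\kappa[h,h,w,w].$$
Inserting this into (3) gives (5). ∎

*Proof of Lemma A.3.* Both claims are trivial unless $m$ is small. Put $\phi(\tau)=\varphi(\tau w)$. The proof of (16), with $h=w$, $t=0$, $J=\mathbb Z_d$ and $R=\infty$, gives
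$$\phi'(\tau)=-\sigma^2\tau\phi(\tau)+\tfrac16K(w)\tau^3\phi(\tau)+O(|\tau|e^{-c\tau^2}m^{9/8}).$$
We have $K(w)=O(m)$ and $|\phi(\tau)|\le e^{-c\tau^2}$. Variation of constants first gives $\phi(\tau)=e^{-\sigma^2\tau^2/2}+O(me^{-c\tau^2})$. Substituting this back gives
$$\phi(\tau)=e^{-\sigma^2\tau^2/2}\big(1+K(w)\tau^4/24\big)+O(\tau^2e^{-c\tau^2}m^{9/8}).$$
Together with (3), this proves the first claim. It also shows that $\alpha=\sqrt{2/\pi}/\sigma+O(m)$.

Now let $\varepsilon=\|w\|_\infty$, so that $\varepsilon^4\le m\le C\varepsilon^2$. Lemma A.5 with $r=\lceil C_1\log(1/\varepsilon)\rceil$ gives
$$\|\mathcal E(\tau w)\|\le C|\tau|e^{-c\tau^2}(r^4\varepsilon^3+e^{-cr})\le C|\tau|e^{-c\tau^2}\varepsilon^2.$$
Also $\|\kappa[\cdot,w,w,w]\|\le C\varepsilon^2$. By (3), $\|\nabla N(w)-\alpha\Sigma w\|\le C\varepsilon^2$, and the second claim follows. ∎

### A.5 Proofs of Propositions 4.1 and 4.2

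Write $\tilde S_y$ for the limiting spectrum of $Z^y$. We use the following observation.

Suppose that $\tilde S_1/\tilde S_0$ has a unique nondegenerate maximum at $0$, with value above one, and that $\tilde S_0$ is maximal at $0$. Add to both spectra a smooth even function $\nu$ with $\nu(k)\ge\nu(0)\ge0$. The new ratio is
$$1+\Big(\frac{\tilde S_1}{\tilde S_0}-1\Big)\frac{\tilde S_0}{\tilde S_0+\nu}.$$
The last factor is positive and maximal at $0$, so the new ratio also has a unique nondegenerate maximum at $0$. Pixel noise is the case $\nu=s^2$.

*Proof of Proposition 4.1.* (1) The transfer matrix gives Assumption 3.1 and exponentially fast convergence of correlations as $d\to\infty$. With $t_y=\tanh J_y$,
$$\tilde S_y(k)=\frac{1-t_y^2}{1-2t_y\cos k+t_y^2}.$$
The derivative of $\log\tilde S_y$ with respect to $\cos k$ is nonnegative and strictly increasing in $t_y$. Also $\tilde S_y(0)=e^{2J_y}$. So the observation applies and $k_*=0$.

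In an external field $z$, the limiting magnetization is $\sinh z/\sqrt{\sinh^2z+e^{-4J_1}}$. Its third derivative at $0$ is $T=e^{2J_1}-3e^{6J_1}<0$.

(2) With $t=e^{-1/\xi_y^2}$, the Jacobi triple product gives the spectrum of $U^y$ as
$$\sum_jt^{j^2}e^{ijk}=\prod_{n\ge1}(1-t^{2n})\big(1+2t^{2n-1}\cos k+t^{4n-2}\big).$$
This is bounded below, so Fact B.5 gives the mixing bound of Assumption 3.1, even with $L^2$ norms. The logarithmic derivative of the spectrum in $\cos k$ is positive and strictly increasing in $t$, as is its value at $0$. The observation thus applies to the spectra of $U^0$ and $U^1$.

The limiting covariance of $Z^y$ is $\arcsin(bt^{j^2})/\arcsin b$, where $b=2g^2/(1+2g^2)$. As $g\to0$, its spectrum converges in $C^2$ to that of $U^y$. Since the spectra are even, Assumption 3.2 holds with $k_*=0$ for small $g$.

Next, $Z_j=U_j-\frac{g^2}3(U_j^3-3U_j)+O(g^4)$ in every $L^p$. The joint cumulant of $U_0^3-3U_0$ with $U_j,U_l,U_m$ is six times the product of their three covariances with $U_0$. The mixing bound makes the remaining terms summable, uniformly in $g$. Hence
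$$T=-8g^2\Big(\sum_je^{-j^2/\xi_1^2}\Big)^3+O(g^4),$$
which is negative for small $g$.

(3) Assumption 3.1 holds as in part (2). The covariances of $Z^1$ are positive, so $S_1$ has a unique nondegenerate maximum at $0$. As $\xi_0\to0$, the function $S_0$ tends to a constant in $C^2$. This gives Assumption 3.2 with $k_*=0$.

As $\xi_1\to0$, dominated convergence shows that $T$ tends to $\mathbb EY^4-3$, where $Y=\mathrm{erf}(gU)/c_g$ and $U\sim N(0,1)$. By concavity, $Y^2-U^2$ changes sign once as $|U|$ increases, from positive to negative, say at $|U|=u_0$. Since $\mathbb EY^2=\mathbb EU^2$,
$$\mathbb EY^4-3=\mathbb E\big[(Y^2-U^2)(Y^2+U^2-2u_0^2)\big]<0.\qquad∎$$

*Proof of Proposition 4.2.* (1) Let $Z^0$ consist of independent uniform signs. To build $Z^1$, fix a large integer $\ell$, draw independent uniform signs $\epsilon_j$, and mark each site independently with probability $p=\ell^{-3}$. Set $Z^1_j=\epsilon_l$, where $l$ is the last marked site among $j-\ell+1,\dots,j$, or $l=j$ if there is none.

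This field has finite range. Its covariances are nonnegative, and positive at distance one. So both assumptions hold with $k_*=0$. In both classes the pixels have excess kurtosis $-2/(1+s^2)^2$, which tends to $-2$ as $s\to0$.

Let $\ell_1,\ell_2,\ldots\le\ell$ be the sizes of the blocks of sites that share a variable $\epsilon_l$, and put $V=\sum_i\ell_i^2$. Conditioning on the marks shows that the fourth cumulant of $\sum_jZ^1_j$ is
$$3\,\mathrm{Var}(V)-2\,\mathbb E\sum_i\ell_i^4.$$
The last expectation is at most $d(1+p\ell^4)=d(1+\ell)$.

Marking a site changes $V$ by $O(\ell^2)$. The change is exactly $\ell^2-\ell$ if no other mark lies within distance $\ell$, an event of probability $1-O(\ell^{-2})$. Projecting $V$ onto the individual marks therefore gives
$$\mathrm{Var}(V)\ge dp\ell^4(1-O(1/\ell))=d(\ell-O(1)).$$
Hence $T\ge\ell-O(1)$, which is positive for large $\ell$.

(2) Start from the Ising model, and add $\eta_j-\eta_{j+1}$ to pixel $j$ in both classes. The $\eta_j$ are independent of each other and of everything else. Each equals $\pm\ell$ with probability $1/(2\ell^2)$ for each sign, and $0$ otherwise.

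Assumption 3.1 still holds. The observation with $\nu(k)=s^2+2-2\cos k$ gives Assumption 3.2 with $k_*=0$. The added terms cancel in $\sum_jX_j$, so $T$ keeps its negative Ising value. The variance of a pixel does not depend on $\ell$, while its fourth cumulant is $2\ell^2-8$. ∎

## Appendix B. Standard Facts

**Fact B.1** (Łojasiewicz; see Absil et al., 2005). Let a function be real analytic on an open set. Any of its gradient flow trajectories that remains in a compact subset of that set converges to a critical point.

**Fact B.2** (Lee et al., 2019). Let $F$ be a $C^1$ map from an open subset of $\mathbb R^d$ to itself, with everywhere invertible derivative. Call a fixed point unstable if the derivative there has an eigenvalue of modulus greater than one. The points whose iterates converge to an unstable fixed point form a Lebesgue-null set.

**Fact B.3** (Jin et al., 2017). Let $f$ on $\mathbb R^d$ have $C$-Lipschitz gradient and Hessian, and suppose $f(w(0))-\inf f\le C$. Perturbed gradient descent takes gradient steps of a small constant size, and occasionally adds a random vector of norm $O(\epsilon)$ at points where $\|\nabla f\|\le\epsilon$. With probability at least $1-1/d$, after $O(\epsilon^{-2}\log^4(d/\epsilon))$ steps it returns an iterate with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\sqrt{C\epsilon}\,I$.

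**Fact B.4** (Landau–Kolmogorov inequality). For $p\geq2$ and $f\in C^p[-1,1]$,
$$|f'(0)|\le C_p\big(\|f\|_\infty+\|f\|_\infty^{1-1/p}\|f^{(p)}\|_\infty^{1/p}\big).$$

**Fact B.5** (Kolmogorov & Rozanov, 1960). For two blocks of a Gaussian vector, the maximal correlation between square-integrable functions of the blocks equals the maximal correlation between linear functions. In particular, it is at most the operator norm of the cross-covariance divided by the least eigenvalue of the full covariance.
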